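# Exact limits of smoothing the empirical ROC curve at a point

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much mean squared error can be saved over the empirical ROC curve at a fixed interior false positive rate. The sample sizes are of the same order $n$, and the saving must hold uniformly over ROC curves that locally have Hölder smoothness $1<\beta<3/2$ and slope bounded above and below. We measure it in an explicit unit of order $n^{-3/2}$. For centred rank-based kernel estimators whose bandwidth is at most $n^{-1/2}$ and whose kernel has bounded $L^1$ norm, both up to powers of $\log n$, the best guaranteed saving is asymptotic to $3\{(3-2\beta)\log n\}^{-3/2}$. For arbitrary estimators it is asymptotically at most $\sqrt2/(\pi\sqrt{\log n})$. If $\beta>5/4$, an explicit nonlinear rank estimator attains this second bound without knowing $\beta$.

**Keywords** ROC curve · Kernel smoothing · Deficiency · Second-order minimax estimation

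**Mathematics Subject Classification** 62G05 · 62G20 · 62C20

## 1 Introduction

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples of test scores from continuous distribution functions $F$ and $G$. The receiver operating characteristic (ROC) curve $R(t)=1-G(F^{-1}(1-t))$ is the distribution function of $Z=1-F(Y)$. Write $V_k$ for the proportion of the $Y_i$ that exceed the $k$th largest $X_j$. The empirical ROC curve at $t$ is $V_{k_0}$, where $k_0=\lfloor mt\rfloor+1$. Its first-order theory is given by Hsieh and Turnbull (1996).

Smoothing can lower the mean squared error (MSE) at second order, which is the subject of deficiency in the sense of Hodges and Lehmann (1970). Lloyd and Yong (1999) showed this for the kernel estimator of Lloyd (1998), and Peng and Zhou (2004) did so for local linear smoothing. Earlier results for quantiles are due to Reiss (1980) and Falk (1984). These analyses balance a variance reduction against a squared bias and use at least two derivatives. Golubev and Levit (1996) obtained exact second-order minimax constants for a single distribution function under integrated loss.

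Pulit (2016) proposed the transformation-invariant estimator

$$
\frac1n\sum_{i=1}^n\mathcal K\Big(\frac{t-1+F_m(Y_i)}{h}\Big),\qquad h\sim\sqrt{\frac{5t(1-t)}{2m}},\tag{1}
$$

where $F_m$ is the empirical distribution function and $\mathcal K$ is the integrated Epanechnikov kernel. His bandwidth involves no derivative of $R$. It is matched to the sampling error of $F_m$. This suggests asking whether that error permits smoothing when $R$ is too rough for the usual argument.

For a curve of smoothness $\beta<3/2$, a bandwidth of order $n^{-1/2}$ can produce a squared bias of order $n^{-\beta}$, which exceeds the variance reduction $n^{-3/2}$. One might therefore expect the guaranteed saving to be smaller than $n^{-3/2}$ by a power of $n$. We show that only a power of $\log n$ is lost. We find the exact constant for kernel estimators on Pulit's scale when $1<\beta<3/2$, and for all estimators when $5/4<\beta<3/2$.

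Section 2 states these results and corrects the variance formula published for (1). Section 3 describes the optimal estimators. The theorems are proved in Appendix 1, using lemmas from Appendix 2.

## 2 Main results

Fix $t\in(0,1)$, let $m/n\to\lambda\in(0,\infty)$, and put

$$
\ell=\log n,\qquad s=\sqrt{mt(1-t)},\qquad \sigma=s/m .
$$

Fix $L>1$ and an open interval $I\subset(0,1)$ containing $t$. Let $\mathcal H_\beta$ consist of the pairs $(F,G)$ for which $R$ is differentiable on $I$ and

$$
L^{-1}\le R'(u)\le L,\qquad |R'(u)-R'(v)|\le L|u-v|^{\beta-1}\qquad(u,v\in I).
$$

With $r=R'(t)$, define the gain of an estimator $T$ of $R(t)$ by

$$
\mathcal G_n(T)=\frac{\mathrm{MSE}(V_{k_0})-\mathrm{MSE}(T)}{\sigma\,(r/n+r^2/m)} .
$$

Since the MSE is of order $1/n$, a gain $\mathcal G_n$ is worth of the order of $\sqrt n\,\mathcal G_n$ observations.

Fix $B\ge4$. Let $\mathcal L_n$ be the class of estimators $T=\sum_jw_jV_{k_0+j}$ whose nonrandom real weights satisfy

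$$
\sum_j w_j=1,\qquad \sum_j|w_j|\le\ell^B,\qquad \Big|\sum_j jw_j\Big|\le\ell^B,\qquad w_j=0\ \text{ for }|j|>s\ell^B .\tag{2}
$$

Summation by parts shows that (1) belongs to $\mathcal L_n$ for large $n$. The class also allows kernels that change sign and depend on $n$.

**Theorem 1** *If $1<\beta<3/2$, then*

$$
\sup_{T\in\mathcal L_n}\ \inf_{\mathcal H_\beta}\ \mathcal G_n(T)=\frac{3+o(1)}{\{(3-2\beta)\log n\}^{3/2}} .
$$

**Remark 1** For the estimator (1), formula (7) of Pulit (2016) gives an MSE reduction asymptotic to $3t(1-t)r^2/(5m)$. This is incorrect. Lemma 1 below, with $p=0$, shows that the reduction at $F=G$ is $O(n^{-3/2})$. The first-order improvement in the last part of his Theorem 2 therefore fails as well. The error arises from Taylor expansions that treat $\mathcal K$ as a single cubic across the ends of the kernel's support. Taking $p=\pm\sin$ and $c>(\beta-1)/2$ in Lemma 1 shows further that $\inf_{\mathcal H_\beta}\mathcal G_n\to-\infty$ for (1), whenever $1<\beta<3/2$.

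**Theorem 2** (1) *If $1<\beta<3/2$, then, with the supremum over all estimators,*

$$
\sup_T\ \inf_{\mathcal H_\beta}\ \mathcal G_n(T)\le\frac{\sqrt2+o(1)}{\pi\sqrt{\log n}} .
$$

(2) *If $5/4<\beta<3/2$, then the rank estimator $T^*$ in (6), which does not depend on $\beta$, $L$ or $I$, satisfies*

$$
\inf_{\mathcal H_\beta}\ \mathcal G_n(T^*)=\frac{\sqrt2+o(1)}{\pi\sqrt{\log n}} .
$$

**Remark 2** For $5/4<\beta<3/2$, the optimal constant does not depend on the smoothness, and transformation invariance costs nothing. Restricting to $\mathcal L_n$ costs a factor of order $\log n$. For $\beta\le5/4$ we do not determine whether the bound in Theorem 2(1) is attained.

## 3 Kernel and bandwidth selection

Both estimators subtract a band of high frequencies from the sequence $(V_k)$. They are defined for large $n$ and designed to reach the asymptotic constants. We make no claim about their behaviour in small samples.

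Given increasing affine functions $\Lambda_1,\dots,\Lambda_K$, put $\Lambda_0(\omega)=\ell^2-\omega/\ell$ and

$$
a(\omega)=\Big(1+\sum_{k=0}^K\exp\{-\Lambda_k(\omega)\}\Big)^{-1},\qquad \mathsf e(x)=\frac1\pi\int_{\mathbb R} a(\omega)\cos(\omega x)\,d\omega,\tag{3}
$$

$$
\hat g_k=\frac1{s\sigma}\sum_{|j|\le s\ell^4}\mathsf e(j/s)\,(V_{k+j}-V_k).
$$

We write $\kappa_k$ for the slope of $\Lambda_k$ and $\Omega$ for the lower edge of the band. The effective bandwidth is $\sigma/\Omega$.

*The first filter.* Fix an integer $K\ge1$ and let $\theta=3/2-\beta$ and $d=\theta/K$. For $1\le k\le K$ set

$$
\kappa_k=\frac{\pi}{\sqrt{2(k+3)d\ell}},\qquad \omega_0=\frac{4\ell}{\kappa_1},\qquad \omega_k=\omega_{k-1}+\frac{d\ell}{\kappa_k},\qquad \Lambda_k(\omega)=(kd-\theta)\ell+\kappa_k(\omega-\omega_k).
$$

Put $\Omega=\omega_K$ and

$$
T_K=V_{k_0}-\sigma\hat g_{k_0}.\tag{4}
$$

The ratio $\Omega/\ell^{3/2}$ does not depend on $n$, and

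$$
\lim_{K\to\infty}\frac{\Omega}{\ell^{3/2}}=\frac1\pi\int_0^\theta\sqrt{2u}\,du=\frac{(2\theta)^{3/2}}{3\pi}.\tag{5}
$$

*The second filter.* Take $K=1$, $\Omega=\sqrt{\ell/2}+\ell^{1/4}$ and $\Lambda_1(\omega)=\ell^2(\omega-\Omega)$. Let $\phi_b$ be the $N(0,b^2)$ density, $\phi=\phi_1$, and $\Phi$ the standard normal distribution function. With $D=\ell^3$ define

$$
\hat p_k=\frac1{s\sigma}\sum_{|j|\le s\ell^4}\phi_D(j/s)(V_k-V_{k+j}),\qquad \hat r=\max\Big\{\frac1\ell,\frac{V_{k_0+\lceil s\rceil}-V_{k_0}}\sigma\Big\},
$$

and $\Theta(x)=1\{x\ge0\}-\Phi(x/D)$. The estimator is

$$
T^*=V_{k_0}-\sigma\hat g_{k_0}+\frac{\sigma}{2\hat rs}\sum_{|j|\le s\ell^4}\Theta(j/s)\big(2\hat g_{k_0-j}\,\hat p_{k_0-j}-\hat g_{k_0-j}^{\,2}\big).\tag{6}
$$

The last term uses Gaussian integration by parts, as in Stein (1981). It replaces the local effect of smoothing, which may be harmful, by its average over a longer interval.

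## Appendix 1: Proofs of the theorems

A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. We write $\tilde O(b)$ for $O(b\ell^C)$ with some constant $C$. For random quantities the bound is required outside an event of negligible probability. The variables concerned have moments bounded by powers of $n$, so such events can be ignored in expectations. All bounds are uniform over $\mathcal H_\beta$ and $\mathcal L_n$. We let $\xi$ be standard normal and put $\nu^2=(r/n+r^2/m)/\sigma\asymp n^{-1/2}$.

### Proof of Theorem 1

**Attainment.** Let $A=n^{-(\beta-1)/2}$. Let $\mu$ be the random signed measure defined before Lemma 2, and put $g=\mathsf e*\mu$ for the first filter. By (18), $T_K\in\mathcal L_n$. By (19), Lemma 2 applies with $\gamma_j=g(x_j)+\tilde O(n^{-4})$. Since $g$ and $g'$ are $\tilde O(A)$, we may replace Riemann sums by integrals to get

$$
\nu^2\mathcal G_n(T_K)=E\Big[2r\int x\phi g\,dx+2\int\phi g\,d\mu-\int\phi g^2dx\Big]+\tilde O(An^{-1/2}).
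$$

We have $\int_{-\infty}^\ell a=O(n^{-4})$, so Parseval's identity makes the first integral $\tilde O(n^{-4})$. Lemma 4 now gives

$$
\nu^2\mathcal G_n(T_K)\ge E\int\phi g^2dx-\tilde O(A^2n^{-\theta-d}+An^{-1/2}).
$$

Here $A^2n^{-\theta}=n^{-1/2}$. By Lemma 3, $\mathcal G_n(T_K)\ge(1-o(1))/(\pi\Omega)$. Let $K\to\infty$ and use (5).

**The converse.** Let $T\in\mathcal L_n$. We may assume that $\mathcal G_n(T)\ge0$ throughout $\mathcal H_\beta$, and we shall bound the gain at $F=G$. We test $T$ on Gaussian wave packets, a standard device in harmonic analysis (Córdoba and Fefferman 1978).

*Step 1: a harmonic function that is almost nonnegative.* Use the notation of Lemma 1 with $A=n^{-(\beta'-1)/2}$, where $\beta<\beta'<3/2$. The curves in that lemma have $R'-1=\tilde O(A)$ and $R''=\tilde O(A/\sigma)$, so they belong to $\mathcal H_\beta$ for large $n$. Apply the lemma to $\pm\operatorname{Re}p$ and $\pm\operatorname{Im}p$. Since $\Gamma=\tilde O(1)$ and $E[\xi\,\mathsf Dp(\xi)]=E\,\mathsf Dp'(\xi)$, every complex $p$ with $\|p\|_{C^2}\le\ell^5$ satisfies

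$$
|E\,\mathsf Dp'(\xi)|\le A\Big\{\operatorname{Re}E\big[\mathsf Dp(\xi)\,\overline{(p(\xi)-p(0))}\big]+\delta\Big\},\tag{7}
$$

where $\delta=\ell^Cn^{-\theta'}$ and $\theta'=3/2-\beta'$.

For fixed $\tau\ge1$ and real $v,\omega$, consider

$$
p_{\tau,v,\omega}(x)=\exp\{-\tau(x-v)^2/2+i\omega(x-v)\}.
$$

Put $b=2+1/\tau$, $\alpha=\tau(1+\tau)/(1+2\tau)$ and $y=\tau v/(1+2\tau)$. Completing the square gives, for $p=p_{\tau,v,\omega}$,

$$
\operatorname{Re}E\big[\mathsf Dp(\xi)\overline{p(\xi)}\big]=\frac{e^{-by^2}h_\tau(\omega,y)}{\sqrt{1+2\tau}},\qquad h_\tau(\omega,y)=1-\sum_jw_je^{-\alpha x_j^2/2+yx_j}\cos(\omega x_j).\tag{8}
$$

The function $h_\tau$ is harmonic in the plane.

Let $\eta=\sup_{v,\omega}|E\,\mathsf Dp_{1,v,\omega}(\xi)|$. Each $p_{\tau,v,\omega}$ is an average of the $p_{1,v,\omega'}$ over $\omega'$, so $|E\,\mathsf Dp_{\tau,v,\omega}(\xi)|\le\eta$ too. The right side of (7) is nonnegative and $|p(0)|\le1$. Hence

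$$
h_\tau(\omega,y)\ge-\sqrt{1+2\tau}\,(\eta+\delta)e^{by^2}\qquad(|\omega|\le\ell^2,\ y\in\mathbb R).\tag{9}
$$

*Step 2: $\eta\le\delta$.* Direct integration gives $h_1(0,0)=\sqrt3\,E\,\mathsf Dp_{2,0,0}(\xi)\le\sqrt3\eta$. Apply Harnack's inequality to $h_1+\sqrt3(\eta+\delta)e^{3(|y|+1)^2}$ along a chain of unit discs from the origin to $(\omega,y)$. This yields

$$
h_1(\omega,y)\le(\eta+\delta)\exp\{3y^2+C(1+|\omega|+|y|)\}\qquad(|\omega|\le\ell^2-1).\tag{10}
$$

Let $p=p_{1,v,\omega}$ with $|\omega|\le\ell^{2/3}$. If $|v|\le\ell^{2/3}$, the expectation in (8) is at most $(\eta+\delta)n^{o(1)}$ by (10). If $|v|>\ell^{2/3}$, it is negligible, because $E|p(\xi)|$ is. So (7) gives, for all $v$,

$$
|\partial_vE\,\mathsf Dp(\xi)|=|E\,\mathsf Dp'(\xi)|\le A(\eta+\delta)n^{o(1)}.
$$

Moreover $|Ep_{1,v,\omega}(\xi+x)|=2^{-1/2}e^{-((x-v)^2+\omega^2)/4}$. Thus $E\,\mathsf Dp_{1,v,\omega}(\xi)$ is negligible if $|\omega|\ge\ell^{2/3}$ or $|v|\ge2\ell^B$. Integrating in $v$ gives $\eta\le A(\eta+\delta)n^{o(1)}$. Since $A$ is a negative power of $n$, we get $\eta\le\delta$ for large $n$.

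*Step 3: the sharp rate of growth.* By (10), $h_\tau(0,0)=Eh_1(\sqrt{\alpha-2/3}\,\xi,0)=O(\delta)$. Choose $\rho=C\delta$ so that $h_\tau(0,0)\le\rho$ and $h_\tau\ge-\rho e^{by^2}$ for $|\omega|\le\ell^2$.

A nonnegative harmonic function $h$ in the unit disc satisfies $|\nabla h(0)|\le2h(0)$. Transport this by $\zeta\mapsto\tanh(\pi\zeta/4y_0)$. If $h$ is nonnegative and harmonic in a rectangle of half-length $l$ and half-height $y_0$, we obtain at its centre

$$
|\nabla h|\le\frac{\pi}{2y_0}\coth\Big(\frac{\pi l}{4y_0}\Big)\,h .\tag{11}
$$

Where $h_\tau(\omega,0)>0$, put $u(\omega)=\log\{h_\tau(\omega,0)/\rho\}$. By (2), $u\le C\ell$. Suppose that $|\omega|\le\ell^2/2$ and $u(\omega)\ge\sqrt\ell$. Define $y_0$ by $by_0^2=u(\omega)-\ell^{1/4}$, and apply (11) to $h_\tau+\rho e^{by_0^2}$ with $l=\ell^2/2$. It follows that

$$
|u'(\omega)|\le(1+o(1))\,\frac\pi2\sqrt{b/u(\omega)} .
$$

Since $h_\tau(0,0)\le\rho$, integration shows that at all such points

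$$
u(\omega)^{3/2}\le\ell^{3/4}+(1+o(1))\tfrac34\pi\sqrt b\,|\omega| .
$$

Also $\log(1/\rho)\sim\theta'\ell$. So for each $\varepsilon\in(0,1)$ there is $c>0$ such that

$$
|h_\tau(\omega,0)|\le n^{-c}\qquad\text{for }|\omega|\le\Omega':=(1-\varepsilon)\frac{4(\theta'\ell)^{3/2}}{3\pi\sqrt b}.\tag{12}
$$

*Step 4: the gain at $F=G$.* Let $\hat w(\omega)=\sum_j w_je^{i\omega x_j}$ and $f=1-\operatorname{Re}\hat w$. Then $h_\tau(\cdot,0)=f*\phi_{\sqrt\alpha}$. From $|x|=\pi^{-1}\int(1-\cos\omega x)\omega^{-2}d\omega$ we have

$$
\Gamma=\frac1{2\pi}\int\frac{1-|\hat w|^2}{\omega^2}\,d\omega,\qquad 1-|\hat w|^2\le\min(1,2f).
$$

Choose a smooth $\chi$ with $0\le\chi\le1$, supported in $\ell^{1/4}\le|\omega|\le\Omega'$ and equal to one on $2\ell^{1/4}\le|\omega|\le(1-\varepsilon)\Omega'$. We can arrange that $k=\chi/\omega^2$ has $\|k^{(i)}\|_1=O(\ell^{-i/4})$ for every $i$. Then

$$
\Gamma\le\frac1\pi\int_{|\omega|\le2\ell^{1/4}}\frac{|f|}{\omega^2}\,d\omega+\frac1\pi\int kf\,d\omega+\frac1{\pi(1-\varepsilon)\Omega'} .\tag{13}
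$$

Since $\int p_{1,v,\omega}(x)e^{i\omega v}dv=\sqrt{2\pi}\,e^{i\omega x}$, Step 2 gives $|1-\hat w(\omega)|e^{-\omega^2/2}=\tilde O(\delta)$. By (2), also $|f|=\tilde O(\omega^2)$. The first term of (13) is therefore at most $\sqrt\delta\,n^{o(1)}$.

For the second term let $k_N=\sum_{i<N}(-\alpha/2)^ik^{(2i)}/i!$. Taylor's formula for the heat semigroup gives $\|k-k_N*\phi_{\sqrt\alpha}\|_1=O(\ell^{-N/2})$. By (12),

$$
\int kf=\int k_N\,h_\tau(\cdot,0)+O(\ell^{B-N/2})=o(\ell^{-3/2})
$$

for a large fixed $N$.

By Lemma 1, the gain at $F=G$ is $\Gamma+\tilde O(A)$, which is at most $(1+o(1))/\{\pi(1-\varepsilon)\Omega'\}$. Letting $\varepsilon\downarrow0$, $\tau\to\infty$ and $\beta'\downarrow\beta$ gives the constant $3(2\theta)^{-3/2}$. ∎

### Proof of Theorem 2(1)

We construct a prior under which $V_{k_0}$ is close to the posterior mean. The integration by parts is the one behind the van Trees inequality (Gill and Levit 1995).

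*Step 1: the prior.* Fix $0<\varepsilon<\min\{1/12,(3-2\beta)/4\}$. In this proof put

$$
\alpha=n^{-1/4+\varepsilon},\qquad \Omega=\sqrt{(1/2-6\varepsilon)\ell},\qquad K=\lfloor\Omega/(\pi\sigma)\rfloor,\qquad \epsilon_n=n^{-3/4-\varepsilon}.
$$

Let $-X$ and $-Y$ have densities $f_1$ and $f_2$ on $[0,1]$, where

$$
f_i\propto\exp(v_i),\qquad v_i(x)=\alpha\sum_{k=1}^Kk^{-1/2}\xi_{ik}\cos(\pi kx),
$$

and the $\xi_{ik}$ are independent standard normal variables. Probabilities now refer to the joint law of parameters and data. Let $F_i$ and $\hat F_i$ be the corresponding true and empirical distribution functions. Let $q=F_1^{-1}(t)$, and let $\hat q$ be the $k_0$th smallest of the $-X_j$. Then $R(t)=F_2(q)$ and $V_{k_0}=\hat F_2(\hat q)$.

The supremum of a trigonometric polynomial of degree $K$ is at most twice its maximum modulus on a suitable grid of $O(K)$ points. Hence $\|v_i\|_\infty=\tilde O(\alpha)$ and $\|v_i'\|_\infty=\tilde O(K\alpha)$. It follows that $f_i=1+v_i+\tilde O(\alpha^2)$ and $z:=q-\hat q=\tilde O(n^{-1/2})$. Also $R'=1+\tilde O(\alpha)$, and the Hölder constant of $R'$ is $\tilde O(\alpha K^{\beta-1})=o(1)$. So the prior gives negligible mass to the complement of $\mathcal H_\beta$.

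Let $\mathcal M$ be the linear map that multiplies $\cos(\pi kx)$ by $-(e^{\omega^2/2}-1)/\omega^2$, where $\omega=\pi k\sigma$. Put

$$
v=v_2-v_1,\qquad \|v\|_*=\|v\|_\infty+\|\mathcal Mv\|_\infty,\qquad Q=(\mathcal Mv)(q).
$$

As $e^{\Omega^2/2}=n^{1/4-3\varepsilon}$, we have $|Q|\le\|v\|_*=\tilde O(n^{-2\varepsilon})$. We shall reweight the prior by $1+Q$.

*Step 2: decomposition of the error.* Define

$$
\psi(x)=\sum_{k=1}^K\frac{2\sin(\pi k\hat q)}{\pi k}\cos(\pi kx),\qquad \varrho=1_{[0,\hat q]}-\hat q-\psi,
$$

$$
S_i=\int\psi\,d(\hat F_i-F_i),\qquad \rho_i=\int\varrho\,d(\hat F_i-F_i).
$$

Summation by parts gives $|\varrho(x)|\le C/(1+K|x-\hat q|)$. For $\hat q$ near $t$, Parseval's identity gives $\int\varrho^2\sim1/(\pi^2K)$.

Given the parameters and the first sample, $\rho_2$ is centred, with variance at most $(1+o(1))\int\varrho^2/n$. Given the parameters and $\hat q$, the other $-X_j$ form independent samples of sizes $k_0-1$ and $m-k_0$ from $f_1$ restricted to the two sides of $\hat q$. Thus $\rho_1$ has conditional mean $\tilde O(n^{-1/2}\|\varrho\|_1+n^{-1})=\tilde O(n^{-1})$ and conditional variance at most $(1+o(1))\int\varrho^2/m$. Bernstein's inequality gives $\rho_i=\tilde O(n^{-3/4})$, and

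$$
E(\rho_2-\rho_1)^2\le(1+o(1))\Big(\frac1m+\frac1n\Big)\frac{\sigma}{\pi\Omega}.\tag{14}
$$

We have $S_1+\rho_1=F_1(q)-F_1(\hat q)+O(1/n)$. Consequently $S_1=z+\tilde O(n^{-3/4+\varepsilon})$, and

$$
V_{k_0}-R(t)=S_2-S_1+\rho_2-\rho_1-\int_{\hat q}^qv+\tilde O(\epsilon_n).
$$

Multiplying by $1+Q$ gives

$$
(1+Q)\{V_{k_0}-R(t)\}=(1+Q)S_2-S_1+\Psi(z)+\rho_2-\rho_1+\tilde O(\epsilon_n),\tag{15}
$$

where $\Psi(x)=-\int_{\hat q}^{\hat q+x}v-x\,(\mathcal Mv)(\hat q+x)$ for $x\in\mathbb R$.

*Step 3: the first three terms of (15) have small posterior means.* Let $\partial_i$ denote differentiation with respect to $v_i$ in the direction $\psi$, with the data fixed. Put $n_1=m$ and $n_2=n$. The derivative of the log posterior density is $n_iS_i+\Pi_i$, where

$$
\Pi_i=-\frac2{\pi\alpha}\sum_{k=1}^Kk^{-1/2}\xi_{ik}\sin(\pi k\hat q)=\tilde O(1/\alpha).
$$

The posterior has Gaussian tails. So for smooth $\varphi$ that grows at most exponentially in the $\xi_{ik}$, together with its gradient,

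$$
E\big[\varphi S_i+(\partial_i\varphi+\varphi\Pi_i)/n_i\ \big|\ \text{data}\big]=0.\tag{16}
$$

Both $\Pi_i/n_i$ and $\|\psi\|_*/n_i$ are $\tilde O(\epsilon_n)$. Take $(i,\varphi)=(1,1)$ and $(2,1+Q)$ in (16), noting that $\partial_2Q=(\mathcal M\psi)(q)$. The posterior means of $S_1$ and $(1+Q)S_2$ then have $L^2$ norm $\tilde O(\epsilon_n)$.

Next, $\int\Psi\phi_\sigma=0$. Indeed, if $v=\cos(\pi kx)$ and $\mathcal Mv=cv$, this integral is

$$
\frac{\sin(\pi k\hat q)}{\pi k}\big(1-e^{-\omega^2/2}+c\,\omega^2e^{-\omega^2/2}\big)=0 .
$$

Hence the equation $xH-\sigma^2H'=\Psi$ of Stein (1972) has the solution

$$
H(x)=\frac{1}{\sigma^2\phi_\sigma(x)}\int_x^\infty\Psi\phi_\sigma=-\frac{1}{\sigma^2\phi_\sigma(x)}\int_{-\infty}^x\Psi\phi_\sigma .
$$

It is linear in $v$. From $|\Psi(x)|\le\|v\|_*|x|$ we get $|H|\le\|v\|_*$ and $\sigma^2|H'(x)|\le2\|v\|_*|x|$. Further,

$$
\partial_1q=-\frac{\operatorname{Cov}_{f_1}(1_{[0,q]},\psi)}{f_1(q)}=-t(1-t)+\tilde O(\alpha),
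$$

because $\|\psi+\hat q-1_{[0,q]}\|_2=\tilde O(n^{-1/4})$. Therefore

$$
m^{-1}\partial_1\{H(z)\}=m^{-1}H'(z)\,\partial_1q+O(\|\psi\|_*/m)=-\sigma^2H'(z)+\tilde O(\epsilon_n).
$$

Also $H(z)S_1=zH(z)+\tilde O(\epsilon_n)$. By (16) with $i=1$ and $\varphi=H(z)$, the posterior mean of $\Psi(z)$ has $L^2$ norm $\tilde O(\epsilon_n)$.

*Step 4: conclusion.* Let $\Delta$ be the posterior mean of the left side of (15). We have shown that $E\Delta^2$ obeys the bound in (14). Let $\mathcal E$ be the event that $(F,G)\in\mathcal H_\beta$, $|Q|\le n^{-\varepsilon}$ and $|r-1|\le n^{-\varepsilon}$. It depends only on the parameters, and its complement has negligible probability.

We may assume $0\le T\le1$. With $\gamma=V_{k_0}-T$, we have, up to negligible terms,

$$
E\big[1_{\mathcal E}(1+Q)\{2\gamma(V_{k_0}-R(t))-\gamma^2\}\big]\le2E[\gamma\Delta]-(1-n^{-\varepsilon})E\gamma^2\le\frac{E\Delta^2}{1-n^{-\varepsilon}} .
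$$

The left side is the integral of $\mathrm{MSE}(V_{k_0})-\mathrm{MSE}(T)$ against a positive measure on $\mathcal H_\beta$ of mass $1+o(1)$, under which $r\to1$ uniformly. Hence $\inf_{\mathcal H_\beta}\mathcal G_n(T)\le(1+o(1))/(\pi\Omega)$. Let $\varepsilon\downarrow0$. ∎

### Proof of Theorem 2(2)

Use the notation of Lemma 2, with $g=\mathsf e*\mu$ for the second filter. Put $\tilde\phi=\phi*\phi_D$, $S=(\int\tilde\phi g^2dx)^{1/2}$ and

$$
\mu'=\frac1s\sum_j\big[2g(x_j)\{p_j-(\phi_D*\mu)(x_j)\}-g(x_j)^2\big]\delta_{x_j}.
$$

The bracket is $\tilde O(A)|g(x_j)|$, and $\hat r=r+\tilde O(A)$. By (18) and (19), Lemma 2 applies to $T^*$ with

$$
\gamma_j=g(x_j)-\frac{1+\tilde O(A)}{2r}\,(\Theta*\mu')(x_j)+\tilde O(n^{-4}).
$$

Since $|\Theta|\le2D\phi_D$, the Cauchy–Schwarz inequality gives

$$
\frac1s\sum_j\phi(x_j)\,|(\Theta*\mu')(x_j)|=\tilde O(AS+A^2n^{-1/2}).
$$

Write $\Sigma$ for the normalised sum under the expectation in Lemma 2. Expanding it,

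$$
\Sigma=2r\int x\phi g\,dx+\int\phi\,d\mu'+2\int\phi g\,(\phi_D*\mu)\,dx-\frac1s\sum_jx_j\phi(x_j)(\Theta*\mu')(x_j)+\tilde O(A^2S+An^{-1/2}).
$$

As $\Theta'=\delta_0-\phi_D$, we have $\int x\phi(x)\Theta(x-v)\,dx=\phi(v)-\tilde\phi(v)$. The second and fourth terms therefore add up to $\int\tilde\phi\,d\mu'$, within the stated error.

The integral $\int_{-\infty}^{\Omega-1}a$ is negligible, and $e^{-(\Omega-2)^2/2}\le n^{-1/4}\ell^{-5}$ for large $n$. So for $\varphi=\phi$ and for $\varphi=\tilde\phi$,

$$
\Big|\int\varphi g\,(\phi_D*\mu)\,dx\Big|\le\|\mu\|^2\iint a(\omega)e^{-D^2\omega'^2/2}e^{-(\omega+\omega')^2/2}\,d\omega\,d\omega'=\tilde O(A^2n^{-1/4}).
$$

This bounds the third term. Together with Lemma 4, it also gives

$$
\int\tilde\phi\,d\mu'\ge S^2-\tilde O(A^2n^{-1/4}+An^{-1/2}).
$$

For the first term write $x\phi g=(x\phi/\tilde\phi)(\tilde\phi g)$. The Fourier transform of the first factor is bounded by $CD|\omega|e^{-\omega^2/2}$. That of the second is bounded by $S$ and is negligible on $|\omega|\le\Omega-2$. By Parseval's identity, $|\int x\phi g\,dx|\le n^{-1/4}\ell^{-1}S$ up to a negligible term.

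Now apply $2xS\le S^2/\ell+\ell x^2$ to the two terms linear in $S$. This gives

$$
\Sigma\ge(1-2/\ell)S^2-O(n^{-1/2}/\ell)-\tilde O(A^4+A^2n^{-1/4}+An^{-1/2}).
$$

If $\beta>5/4$, the last term is $O(n^{-1/2-c})$ for some $c>0$. Lemma 3 yields $\mathcal G_n(T^*)\ge(1-o(1))/(\pi\Omega)$, where $\Omega\sim\sqrt{\ell/2}$. Part (1) gives the reverse inequality. ∎

## Appendix 2: Auxiliary lemmas

The order statistics of $M$ uniform variables have means $\pi_j=j/(M+1)$ and covariances $(\pi_j\wedge\pi_k-\pi_j\pi_k)/(M+2)$. For arbitrary real $c_j$ and $\pi_j$, with $\bar\pi=\sum_j c_j\pi_j$,

$$
\sum_{j,k}c_jc_k(\pi_j\wedge\pi_k-\pi_j\pi_k)=\bar\pi\sum_jc_j-\bar\pi^2-\frac12\sum_{j,k}c_jc_k|\pi_j-\pi_k|.\tag{17}
$$

**Lemma 1** *For $T\in\mathcal L_n$ put $x_j=j/s$,*

$$
\Gamma=\frac12\sum_{j,k}w_jw_k|x_j-x_k|,\qquad \mathsf Dp(x)=p(x)-\sum_jw_jp(x+x_j).
$$

*Let $A=n^{-c}$ with $0<c<1/4$, and fix a smooth $\chi_0$, compactly supported in $(0,1)$ and equal to one near $t$. Suppose that $R(u)=u+A\sigma\chi_0(u)\,p((u-t)/\sigma)$, where $p$ is real and $\|p\|_{C^2}\le\ell^5$. Then*

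$$
\begin{aligned}
\frac{\mathrm{MSE}(V_{k_0})-\mathrm{MSE}(T)}{\sigma^2}={}&\Big(\frac1m+\frac1n\Big)\frac\Gamma\sigma+2A\,E[\xi\,\mathsf Dp(\xi)]\\
&+A^2E\big[2\mathsf Dp(\xi)\{p(\xi)-p(0)\}-\{\mathsf Dp(\xi)\}^2\big]+\tilde O(An^{-1/2}).
\end{aligned}
$$

*Proof* Let $U_j$ be the $(k_0+j)$th smallest of the $1-F(X_i)$, and put $\xi_j=(U_j-t)/\sigma$. Conditioning on the first sample gives, up to a negligible term,

$$
\mathrm{MSE}(T)=E\operatorname{Var}(T\mid X)+\sigma^2E\Big[\sum_jw_j\xi_j+A\sum_jw_j\{p(\xi_j)-p(0)\}\Big]^2 .
$$

We compare each term with its value for $V_{k_0}$.

We have $R(U_j)=R(U_0)+j/m+\tilde O(A\sigma)$. By (17) with $\pi_j=R(U_j)$, the first term decreases by $\sigma\Gamma/n+\tilde O(A\sigma/n)$. By (17) with $\pi_j=(k_0+j)/(m+1)$, the term $\sigma^2E(\sum_j w_j\xi_j)^2$ decreases by $\sigma\Gamma/m+\tilde O(n^{-2})$.

The remaining terms carry a factor $A$ or $A^2$. Given $U_0$, the differences $U_j-U_0$ are scaled beta variables. So when $|\xi_0|\le\ell$, the conditional mean and second moment of $\xi_j-\xi_0-x_j$ are both $\tilde O(n^{-1/2})$. By Stirling's formula, the law of $\xi_0$ is within $\tilde O(n^{-1/2})$ of $N(0,1)$ in total variation. A second-order Taylor expansion therefore gives

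$$
Ef_1(\xi_j)f_2(\xi_k)=Ef_1(\xi+x_j)f_2(\xi+x_k)+\tilde O(n^{-1/2})
$$

whenever each $f_i$ is the identity or $p-p(0)$. Sum over $j$ and $k$, and use $\sum_j w_jx_j=\tilde O(n^{-1/2})$. ∎

For the next two lemmas let $(F,G)\in\mathcal H_\beta$, $1<\beta<3/2$, and $A=n^{-(\beta-1)/2}$. Let $W=[t-\sigma\ell^6,t+\sigma\ell^6]$. Denote by $u_1<\dots<u_M$ the values $1-F(X_i)$ that lie in $W$, and by $N$ the number to the left of $W$. Let $\mathcal F$ be generated by the $u_j$ and by the values $Z_i=1-F(Y_i)$ that lie in $W$. For $1\le j\le M$ define $x_j$ and $p_j$ by

$$
x_j=\frac{j+E(N\mid\mathcal F)-k_0}{s},\qquad E(V_{N+j}\mid\mathcal F,N)=R(t)+\sigma(rx_j+p_j),
$$

and put $\mu=s^{-1}\sum_jp_j\delta_{x_j}$. We write $\|\mu\|$ for its total variation.

**Lemma 2** *The $x_j$ are functions of $M$, and the $p_j$ are $\mathcal F$-measurable. Uniformly in $j$,*

$$
u_j=t+\sigma x_j+\tilde O(n^{-3/4}),\qquad p_j=\tilde O(A),\qquad \|\mu\|=\tilde O(A).
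$$

*Let $T=V_{k_0}-\sigma\gamma$, where $\gamma$ is a function of the differences $V_{k_0+i}-V_{k_0}$, $|i|\le s\ell^5$, bounded by a power of $n$. Let $\gamma_j$ be its value when these differences equal $\sigma(ri/s+p_{j+i}-p_j)$. If $\gamma_j=\tilde O(A)$ for $|x_j|\le\ell$, then*

$$
\nu^2\mathcal G_n(T)=E\Big[\frac1s\sum_{|x_j|\le\ell}\phi(x_j)\{2\gamma_j(rx_j+p_j)-\gamma_j^2\}\Big]+\tilde O(An^{-1/2}).
$$

*Proof* Let $N'$ count the $Z_i$ to the left of $W$. Given $\mathcal F$, the variables $N$ and $N'$ are independent and binomial, and

$$
nV_{N+j}=N'+\#\{i:Z_i\in W,\ Z_i\le u_j\}.
$$

This gives the measurability statements. It also shows that $V_{N+j+i}-V_{N+j}=\sigma(ri/s+p_{j+i}-p_j)$.

By Bernstein's inequality, the counts of either sample in all subintervals of $W$ are within $\tilde O(n^{1/4})$ of their means. The conditional means of $N$ and $N'$ are then within $\tilde O(n^{1/4})$ of their unconditional means. This gives the estimate for $u_j$, and also $E(V_{N+j}\mid\mathcal F,N)=R(u_j)+\tilde O(n^{-3/4})$. The Hölder condition and $n^{-1/4}\le A$ give the bounds for $p_j$ and $\mu$.

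Let $J=k_0-N$. Outside an event of negligible probability, $|x_J|\le\ell$ and $\gamma=\gamma_J$. Integrating out $N'$ shows that, up to a negligible term,

$$
\nu^2\mathcal G_n(T)=E\{2\gamma_J(rx_J+p_J)-\gamma_J^2\}.
$$

Finally, $\operatorname{Var}(N\mid\mathcal F)=s^2\{1+\tilde O(n^{-1/2})\}$. Stirling's formula gives $\sum_j|P(J=j\mid\mathcal F)-\phi(x_j)/s|=\tilde O(n^{-1/2})$. ∎

Both filters have $\int\sqrt a=O(\ell^3)$ and $a(0)\le n^{-4}$. Let $\kappa=\max_k|\kappa_k|$. In the strip $|y|\le1/\kappa$, taking the real part of the denominator in (3) gives $|a(\omega+iy)|\le a(\omega)/\cos1$. Shifting the contour,

$$
|\mathsf e(x)|\le C\ell^3\exp(-|x|/\kappa).\tag{18}
$$

Here $\kappa\le1$ for the first filter and $\kappa=\ell^2$ for the second. Truncation at $|x|=\ell^4$ thus has a negligible effect. The Fourier transform of $\mathsf e$ is the even function $a(\omega)+a(-\omega)$. Put $c_j=\mathsf e(x-x_j)/s$. For $|x|\le\ell^5$ and $|\omega|\le\ell^3$, Poisson summation gives

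$$
\sum_j c_j=\tilde O(n^{-4}),\qquad \sum_j c_jx_j=\tilde O(n^{-4}),\qquad \Big|\sum_j c_je^{i\omega x_j}\Big|=a(\omega)+a(-\omega)+O(n^{-4}).\tag{19}
$$

**Lemma 3** *For either filter, $g=\mathsf e*\mu$ satisfies $Eg(x)^2\ge(1-o(1))\,\nu^2/(\pi\Omega)$, uniformly in $|x|\le\ell^5$.*

*Proof* Let $R_n$ be the empirical distribution function of the $Z_i$. On $W$ we have $R'-r=\tilde O(A)$. By Lemma 2 and (19),

$$
\sigma g(x)=b(M)+\zeta+\tilde O(An^{-3/4}),\qquad \zeta=r\sum_j c_ju_j+\sum_j c_j(R_n-R)(u_j),
$$

where $b(M)$ depends on the data only through $M$.

Given $M$, the $u_j$ are uniform order statistics on $W$, and the two sums in $\zeta$ are uncorrelated. Apply (17) to each, using (19) and $M=m|W|\{1+\tilde O(n^{-1/4})\}$. This gives

$$
E\operatorname{Var}(\zeta\mid M)=\sigma^2\nu^2\{E\Gamma_c+\tilde O(A)\},
$$

where

$$
\Gamma_c=-\frac12\sum_{j,k}c_jc_k|x_j-x_k|=\frac1{2\pi}\int\frac{|\sum_j c_je^{i\omega x_j}|^2-(\sum_j c_j)^2}{\omega^2}\,d\omega .
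$$

The numerator is at least $-\tilde O(\min\{n^{-8},\omega^2\})$. For every $\varepsilon>0$ we have $a\to1$ uniformly on $[(1+\varepsilon)\Omega,\ell^3/2]$. So (19) gives $\Gamma_c\ge(1-o(1))/(\pi\Omega)$. Now use $E\{b(M)+\zeta\}^2\ge E\operatorname{Var}(\zeta\mid M)$ and the triangle inequality in $L^2$. ∎

**Lemma 4** *Let $\mu$ be any finite real signed measure, and let $g=\mathsf e*\mu$. For the first filter,*

$$
\int\phi g\,d\mu\ge\int\phi g^2dx-\tilde O(n^{-\theta-d})\|\mu\|^2 .
$$

*For the second filter the same holds with $\tilde\phi=\phi*\phi_D$ in place of $\phi$ and a negligible factor in place of $\tilde O(n^{-\theta-d})$.*

*Proof* Assume $\|\mu\|=1$ and let $\hat\mu(\omega)=\int e^{-i\omega x}d\mu$. Put $a_k=a\exp(-\Lambda_k/2)$, so that $a_k\le\sqrt a$. Let $z$ and $z_k$ be the inverse Fourier transforms of $a\hat\mu$ and $a_k\hat\mu$. They are $\tilde O(1)$, and $g=2\operatorname{Re}z$.

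For $b>0$, Parseval's identity gives

$$
\int\phi_bz\,d\mu-\int\phi_b|z|^2dx=\frac1{4\pi^2}\iint a(\omega)\{1-a(\omega')\}\hat\mu(\omega)\overline{\hat\mu(\omega')}\,e^{-b^2(\omega-\omega')^2/2}\,d\omega\,d\omega' .
$$

By (3),

$$
a(\omega)\{1-a(\omega')\}=\sum_{k=0}^Ka_k(\omega)a_k(\omega')\,e^{\kappa_k(\omega-\omega')/2}.
$$

The last factor replaces $\phi_b(x)$ by $\phi_b(x+i\kappa_k/2)$. Taking real parts, we obtain the identity

$$
\int\phi_bg\,d\mu-\int\phi_bg^2dx=-2\operatorname{Re}\int\phi_bz^2dx+2\sum_{k=0}^Ke^{\kappa_k^2/8b^2}\int\phi_b(x)\cos\Big(\frac{\kappa_kx}{2b^2}\Big)|z_k|^2dx.\tag{20}
$$

Take $b=1$ for the first filter and $b=\sqrt{1+D^2}$ for the second. In both cases

$$
\Big|\int\phi_bz^2dx\Big|\le\iint a(\omega)a(\omega')e^{-b^2(\omega+\omega')^2/2}\,d\omega\,d\omega' .
$$

This is $\tilde O(n^{-4})$ for the first filter and negligible for the second. For the second filter, both cosines in (20) are positive on $|x|\le b\ell$, which proves the claim. The same reasoning handles $k=0$ for the first filter.

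It remains to treat $1\le k\le K$ for the first filter. Put $I_k=\int\phi|z_k|^2dx$ and $y_k=\sqrt{2(k+2)d\ell}$. On $|x|\le y_k$ the cosine is bounded below by a positive constant depending only on $K$. The $k$th term of (20) is therefore at least

$$
cI_k-C\int_{|x|>y_k}\phi|z_k|^2dx,\qquad\text{and}\qquad \int_{|x|>y_k}\phi\,dx\le n^{-(k+2)d}.\tag{21}
$$

For $k=K$ the subtracted integral is $\tilde O(n^{-\theta-2d})$.

For $k<K$ let $\bar\omega=(\omega_k+\omega_{k+1})/2$ and $\chi(\omega)=\Phi((\omega-\bar\omega)/\sqrt\ell)$. Split $z_k=z_k^-+z_k^+$ according to $a_k=(1-\chi)a_k+\chi a_k$.

We have $a_k\le\exp(\Lambda_{k+1}/2)$, and $1-\chi$ is negligible beyond $\omega_{k+1}$. Hence $|z_k^-|^2=\tilde O(n^{(k+1)d-\theta})$. Its contribution to the subtracted integral in (21) is $\tilde O(n^{-\theta-d})$.

Next, $\chi a_k=\chi(\omega)e^{-\gamma(\omega-\omega_k)}a_{k+1}$, where $\gamma=(\kappa_k-\kappa_{k+1})/2\asymp\ell^{-1/2}$. The inverse Fourier transform of $\chi(\omega)e^{-\gamma(\omega-\omega_k)}$ has modulus

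$$
\frac{\exp\{-\gamma(\bar\omega-\omega_k)+\ell(\gamma^2-x^2)/2\}}{2\pi|\gamma-ix|}\le n^{-c'}\phi_{1/\sqrt\ell}(x)
$$

for some $c'>0$, since $\gamma(\bar\omega-\omega_k)\asymp\ell$. By Jensen's inequality, and splitting the integral at $|x|=2\sqrt\ell$,

$$
\int\phi|z_k^+|^2dx\le n^{-2c'}\int\phi_{\sqrt{1+1/\ell}}\,|z_{k+1}|^2dx\le Cn^{-2c'}I_{k+1}+\tilde O(n^{-2}).
$$

So the $k$th term of (20) is at least $cI_k-o(1)I_{k+1}-\tilde O(n^{-\theta-d})$. On summing over $k$, each $o(1)I_{k+1}$ is absorbed by the next term. ∎

## References

Córdoba A, Fefferman C (1978) Wave packets and Fourier integral operators. Commun Partial Differ Equ 3:979–1005

Falk M (1984) Relative deficiency of kernel type estimators of quantiles. Ann Stat 12:261–268

Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1:59–79

Golubev GK, Levit BY (1996) On the second order minimax estimation of distribution functions. Math Methods Stat 5:1–31

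Hodges JL, Lehmann EL (1970) Deficiency. Ann Math Stat 41:783–801

Hsieh F, Turnbull BW (1996) Nonparametric and semiparametric estimation of the receiver operating characteristic curve. Ann Stat 24:25–40

Lloyd CJ (1998) Using smoothed receiver operating characteristic curves to summarize and compare diagnostic systems. J Am Stat Assoc 93:1356–1364

Lloyd CJ, Yong Z (1999) Kernel estimators of the ROC curve are better than empirical. Stat Probab Lett 44:221–228

Peng L, Zhou XH (2004) Local linear smoothing of receiver operating characteristic (ROC) curves. J Stat Plan Inference 118:129–143

Pulit M (2016) A new method of kernel-smoothing estimation of the ROC curve. Metrika 79:603–634

Reiss RD (1980) Estimation of quantiles in certain nonparametric models. Ann Stat 8:87–105

Stein C (1972) A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. Proc Sixth Berkeley Symp Math Stat Probab 2:583–602

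Stein C (1981) Estimation of the mean of a multivariate normal distribution. Ann Stat 9:1135–1151
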